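\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\mW}{\mathbb{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\sK}{\mathscr{K}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sY}{\mathscr{Y}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\var}{\mathrm{var}}
\allowdisplaybreaks

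\begin{document}

\title[Total variation rates in averaging and filtering]{Sharp total variation rates in averaging and nonlinear filtering for multiscale McKean-Vlasov systems with noisy slow components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study fully coupled multiscale McKean-Vlasov systems which depend on the distributions of both components. The coefficients are only Lipschitz, the fast equation is dissipative and may be degenerate, and the slow and fast noises are independent. Suppose first that the slow diffusion coefficient depends only on the slow state and has a bounded inverse (a range condition suffices). Then the law of the whole slow path has relative entropy $O(\e)$ with respect to that of the average system. Moreover, the averaged filter is within $O(\sqrt\e)$ of the true one in mean total variation, with one constant for all ways of observing the slow path. Suppose next that this coefficient also depends on the slow distribution, and is bounded and uniformly elliptic. Then the path laws can be singular, but for Lipschitz sensors in white noise the filters of the current state converge in mean total variation at the rate $\sqrt{\e\log(1/\e)}$. Examples show that these rates are optimal, the logarithm included.
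\end{abstract}

\maketitle

\section{Introduction}

A McKean-Vlasov stochastic differential equation (SDE) is one whose coefficients involve the distribution of its own solution. Such equations go back to McKean \cite{Mc} and describe a typical member of a large interacting population; see \cite{Sz,W2} for their basic theory.

When an SDE has two time scales, the average principle of Khasminskii \cite{Kh} replaces its slow component by the solution of a closed equation. R\"ockner, Sun and Xie \cite{RSX} proved such a principle for coefficients depending on the slow distribution, with the strong order $1/2$ in the smooth case. Qiao and Wei \cite{QW} let the fast distribution enter as well. Their system on $[0,T]$, which is the subject of this paper, reads
\begin{equation}\label{sys}
\left\{\begin{aligned}
\dif X^\e_t&=b_1(X^\e_t,\mu^\e_t,Z^\e_t,\nu^\e_t)\dif t+\sigma_1(X^\e_t,\mu^\e_t)\dif B_t,&X^\e_0&=\varrho,\\
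\dif U^\e_t&=\tfrac1\e b_2(X^\e_t,\mu^\e_t,U^\e_t,\nu^\e_t)\dif t+\tfrac1{\sqrt\e}\sigma_2(X^\e_t,\mu^\e_t,U^\e_t,\nu^\e_t)\dif W_t,&U^\e_0&=\xi,\\
\dif Z^\e_t&=\tfrac1\e b_2(X^\e_t,\mu^\e_t,Z^\e_t,\nu^\e_t)\dif t+\tfrac1{\sqrt\e}\sigma_2(X^\e_t,\mu^\e_t,Z^\e_t,\nu^\e_t)\dif W_t,&Z^\e_0&=z_0.
\end{aligned}\right.
\end{equation}
Here $0<\e\leq1$, $X^\e_t\in\mR^n$, $U^\e_t,Z^\e_t\in\mR^m$, and $\mu^\e_t,\nu^\e_t$ are the distributions of $X^\e_t,U^\e_t$. The pair $(B,W)$ is an $(n+m)$-dimensional standard Brownian motion on a complete filtered space $(\Omega,\sF,(\sF_t),\mP)$, the variables $\varrho,\xi$ are $\sF_0$-measurable, and $z_0\in\mR^m$.

Under Lipschitz and dissipativity conditions, \cite[Theorem 3.1]{QW} states an $L^{2p}$ average principle, with the order $1/4$ in $L^2$. Hou, Li and Xie \cite{HLX} later showed that the frozen equation used there gives the wrong limit in general. They found the right one and obtained rates for nondegenerate noises; see also Aleksian and Ottobre \cite{AO}. Recently Sheng, Wu and Yin \cite{SWY} reached the optimal $L^2$ order $1/2$ with Lipschitz coefficients. So the strong error is understood. It does not, however, control discontinuous functionals of the path, or conditional laws given accurate observations.

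The latter are the concern of nonlinear filtering. In \cite{QW} one observes
\begin{equation}\label{obs}
Y^\e_t=V_t+\int_0^th(X^\e_s,\mu^\e_s)\dif s,
\end{equation}
where $V$ is an $l$-dimensional Brownian motion independent of $\sF_T$. Theorem 3.3 of that paper states that the filter converges to the averaged filter in $L^{p/8}$, $p\geq8$, without a rate, for a bounded Lipschitz $h$ and a fixed bounded Lipschitz test function. For classical SDEs, Imkeller, Namachchivaya, Perkowski and Yeong \cite{INPY} and Beeson, Namachchivaya and Perkowski \cite{BNP} obtained the rate $\sqrt\e$. They allow $h$ and $\sigma_1$ to depend on the fast state, which we do not, but they need smooth bounded coefficients and sensors, and $C^4_b$ test functions.

Two earlier works are closest to ours, and both concern classical SDEs. Kleptsina, Liptser and Serebrovski \cite{KLS} proved that the law of the signal and the observation converges in total variation when the drifts carry a rapidly oscillating contamination, and deduced the convergence of filters. Anugu and Borkar \cite{AB} compared the conditional law of the fast variable, given the slow past, with the frozen invariant measure. They used the Kushner-Stratonovich equation and derived strong and weak averaging estimates. For other uses of relative entropy and changes of measure in model reduction, see \cite{HNS,Pe}.

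We make three contributions, all under Lipschitz and dissipativity conditions weaker than those of \cite{QW}, together with a condition on $\sigma_1$.

First, let $\sigma_1$ be free of $\mu$ and satisfy the range condition $(\mathbf H_3)$ below. We prove that the relative entropy of the path law of $X^\e$ with respect to the averaged one is $O(\e)$. It follows that the conditional laws of the whole path converge in total variation at the rate $\sqrt\e$, for \emph{every} observation of the slow path, with a constant independent of the observation. The sensor may be discontinuous or unbounded, and the observation noise may be arbitrarily small or absent.

Second, let $\sigma_1$ depend on $\mu$ and be bounded and uniformly elliptic. The path laws can then be singular. For \eqref{obs} with a Lipschitz $h$, we prove that the filters of the current state still converge in total variation, at the rate $\sqrt{\e\log(1/\e)}$.

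Third, we show that all these rates are attained. In particular, the logarithm is a real effect of the distribution in the diffusion coefficient. Some condition on $\sigma_1$ is necessary for total variation convergence. Without any, we still obtain the rate $\sqrt\e$ in $L^{2p+2}$ for Lipschitz sensors and bounded Lipschitz test functions.

The main step is Proposition \ref{key}: the drift error has size one, but its conditional mean given the slow past has size $\sqrt\e$ after an initial layer. Its proof uses neither a Poisson equation nor a filtering equation.

Section \ref{pre} contains the notations and assumptions, and Section \ref{main} the results. The three theorems are proved in Sections \ref{pf1}, \ref{pf2} and \ref{pf3}.

The letters $C,c$ stand for positive constants which may vary between lines. They may depend on $T$, $p$, the coefficients and the initial data, but never on $\e$.

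\section{Notations and assumptions}\label{pre}

\subsection{Notations}
We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean and Hilbert-Schmidt norms, $\|\cdot\|_a$ for the norm of $L^a(\mP)$, and $\sL$ for a distribution. The transpose and the Moore-Penrose inverse of a matrix $A$ are $A^*$ and $A^+$; the map $A\mapsto A^+$ is Borel. The space $\cP_2(\mR^n)$ of probability measures with $\|\mu\|^2:=\int|x|^2\mu(\dif x)<\infty$ carries the Wasserstein distance $\mW_2$. For probability measures $P,Q$, set
$$
\|P-Q\|_\var:=\sup_{|f|\leq1}\Big|\int f\dif P-\int f\dif Q\Big|,\qquad \Ent(P|Q):=\int\log\frac{\dif P}{\dif Q}\,\dif P,
$$
with $\Ent(P|Q)=\infty$ unless $P\ll Q$.

For $\theta=(x,\mu,\nu)\in\Theta:=\mR^n\times\cP_2(\mR^n)\times\cP_2(\mR^m)$ we abbreviate $b_i(\theta,z):=b_i(x,\mu,z,\nu)$, and likewise for $\sigma_2$. We put
$$
|\theta-\theta'|^2:=|x-x'|^2+\mW_2^2(\mu,\mu')+\mW_2^2(\nu,\nu'),\qquad|\theta|^2:=|x|^2+\|\mu\|^2+\|\nu\|^2.
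$$
Finally, $\omega_\e(t):=\sqrt\e+e^{-ct/\e}$, where $c$ may decrease from line to line. Note that $\int_0^T\omega_\e(t)^2\dif t\leq C\e$.

\subsection{Assumptions}
Fix $p\geq1$ and set
$$
r:=2p+2,\qquad q:=p+1.
$$
The first two assumptions are in force throughout.

\medskip\noindent$(\mathbf H_1)$ The maps $b_1,\sigma_1,b_2,\sigma_2$ are Lipschitz in all their arguments, and $\mE|\varrho|^r+\mE|\xi|^2<\infty$.

\medskip\noindent$(\mathbf H_2)$ There are $\beta_1>\beta_2\geq0$ such that, for all values of the arguments,
\begin{align*}
&2\langle z-z',b_2(x,\mu,z,\nu)-b_2(x,\mu,z',\nu')\rangle+(2p+1)\|\sigma_2(x,\mu,z,\nu)-\sigma_2(x,\mu,z',\nu')\|^2\\
&\qquad\leq-\beta_1|z-z'|^2+\beta_2\mW_2^2(\nu,\nu').
\end{align*}

The others are used only where they are named.

\medskip\noindent$(\mathbf H_3)$ There is $L_0$ such that, for all values of the arguments, the vector
$$
v=b_1(x,\mu_1,z_1,\nu_1)-b_1(x,\mu_2,z_2,\nu_2)
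$$
lies in the range of $\sigma_1(x,\mu)$, and
$$
|\sigma_1(x,\mu)^+v|\leq L_0\big(\mW_2(\mu_1,\mu_2)+|z_1-z_2|+\mW_2(\nu_1,\nu_2)\big).
$$

\noindent$(\mathbf H_4)$ The matrix $\sigma_1$ is invertible, and $\sigma_1,\sigma_1^{-1}$ are bounded.

\medskip\noindent$(\mathbf H_h)$ The map $h$ is Borel, $h(\cdot,\delta_0)$ is locally bounded, and $|h(x,\mu)-h(x,\mu')|\leq L_h\mW_2(\mu,\mu')$.

\begin{remark}
(i) In \cite{QW} it is required that $\beta_1-\beta_2$ exceed $4p+4$ times the squared Lipschitz constant of $(b_2,\sigma_2)$.

(ii) Condition $(\mathbf H_3)$ holds if $\sigma_1^{-1}$ is bounded, hence under $(\mathbf H_4)$. It also holds for kinetic systems, where $\sigma_1=\mathrm{diag}(0,I)$ and the first block of $b_1$ depends only on $x$.

(iii) Fix $\beta_2<\alpha_2<\alpha_1<\beta_1$. By $(\mathbf H_1)$, $(\mathbf H_2)$ and the Young inequality,
\begin{gather}
2\langle z-z',b_2(\theta,z)-b_2(\theta',z')\rangle+(r-1)\|\sigma_2(\theta,z)-\sigma_2(\theta',z')\|^2\leq-\alpha_1|z-z'|^2+D(\theta,\theta'),\label{dis1}\\
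2\langle z,b_2(\theta,z)\rangle+(r-1)\|\sigma_2(\theta,z)\|^2\leq-\alpha_1|z|^2+C(1+|\theta|^2),\label{dis2}
\end{gather}
where $D(\theta,\theta'):=\alpha_2\mW_2^2(\nu,\nu')+C\big(|x-x'|^2+\mW_2^2(\mu,\mu')\big)$.
\end{remark}

\section{Main results}\label{main}

\subsection{The average principle in relative entropy and total variation}
By $(\mathbf H_1)$, the system \eqref{sys} has a unique strong solution \cite[Theorem 2.1]{W2}. For $\theta\in\Theta$, the frozen equation
\begin{equation}\label{frozen}
\dif Z_t=b_2(\theta,Z_t)\dif t+\sigma_2(\theta,Z_t)\dif W_t
\end{equation}
has a unique invariant measure $\eta^\theta\in\cP_2(\mR^m)$. For each $\mu$ there is a unique $\nu[\mu]\in\cP_2(\mR^m)$ with
$$
\nu[\mu]=\int\eta^{(x,\mu,\nu[\mu])}\mu(\dif x),
$$
and the map
$$
\bar b_1(x,\mu):=\int b_1(x,\mu,z,\nu[\mu])\,\eta^{(x,\mu,\nu[\mu])}(\dif z)
$$
is Lipschitz. These facts are proved in Lemma \ref{froz}. As in \cite{HLX,SWY}, the average equation is
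\begin{equation}\label{ave}
\dif\bar X_t=\bar b_1(\bar X_t,\bar\mu_t)\dif t+\sigma_1(\bar X_t,\bar\mu_t)\dif B_t,\qquad\bar X_0=\varrho,\quad\bar\mu_t=\sL(\bar X_t).
\end{equation}

We start from the strong estimate. Its $L^2$ form, for a single fast process, is contained in \cite{SWY}, and we claim no novelty for the present variant.

\begin{proposition}\label{strong}
Under $(\mathbf H_1)$ and $(\mathbf H_2)$, $\big\|\sup_{t\leq T}|X^\e_t-\bar X_t|\big\|_r\leq C\sqrt\e$.
\end{proposition}

\begin{remark}
The drift $\bar b_1$ differs from that of \cite{QW}, where the fast distribution is computed separately for each $x$. The change is necessary. Take $n=m=1$, zero initial data, $b_1=\int z\,\nu(\dif z)$, $\sigma_1=1$, $b_2=\kappa(x-z)$ and $\sigma_2=0$. For small $\kappa>0$ the assumptions of \cite{QW} hold. The means of $X^\e$ and $U^\e$ solve a homogeneous linear system and so vanish, whence $X^\e=B$. But the average equation of \cite{QW} is $\dif\bar X=\bar X\dif t+\dif B$.
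\end{remark}

Here is our first theorem. The laws $\sL(X^\e),\sL(\bar X)$ are taken on $\mathcal C:=C([0,T],\mR^n)$.

\begin{theorem}\label{thm1}
Assume $(\mathbf H_1)$ and $(\mathbf H_2)$.

{\rm(i)} If $(\mathbf H_3)$ holds and $\sigma_1$ does not depend on $\mu$, then $\sL(X^\e)$ and $\sL(\bar X)$ are equivalent, and
$$
\Ent\big(\sL(X^\e)\,|\,\sL(\bar X)\big)\leq C\e,\qquad\|\sL(X^\e)-\sL(\bar X)\|_\var\leq C\sqrt\e.
$$

{\rm(ii)} If $(\mathbf H_4)$ holds, with $\sigma_1$ allowed to depend on $\mu$, then
$$
\sup_{t\leq T}\|\mu^\e_t-\bar\mu_t\|_\var\leq C\sqrt{\e\log(2/\e)}.
$$
\end{theorem}

In case (i), $X^\e$ and $\bar X$ can therefore be coupled so as to coincide on all of $[0,T]$ with probability at least $1-C\sqrt\e$. Part (i) is proved in Section \ref{pf1}. Part (ii) is the case $h=0$ of Theorem \ref{thm2}(ii).

\subsection{The efficient filtering in total variation}
Let $E$ be a Polish space of observation records, with a filtration $(\sY_t)$ of Borel sets. An observation model is a pair of Markov kernels $\bK^\e,\bK^0$ from $\mathcal C$ to $E$. They give the law of the record, given the slow path, in the original and the average system. On $\mathcal C\times E$ set
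$$
P^\e:=\sL(X^\e)\otimes\bK^\e,\qquad P^0:=\sL(\bar X)\otimes\bK^0.
$$
Let $\Pi^\e_t,\Pi^0_t$ be the conditional laws of the whole path given $\sY_t$ under $P^\e,P^0$, and let $\pi^\e_t,\pi^0_t$ be their marginals at time $t$. Both are evaluated at the record produced by the \emph{original} system. This makes sense because, in every case below, the two laws of the record are equivalent.

The observation \eqref{obs} corresponds to $E=C([0,T],\mR^l)$, its natural filtration, and
$$
\bK^\e_x=\sL\Big(V+\int_0^\cdot h(x_s,\mu^\e_s)\dif s\Big),\qquad\bK^0_x=\sL\Big(V+\int_0^\cdot h(x_s,\bar\mu_s)\dif s\Big).
$$
These measures are equivalent to the Wiener measure. We write
$$
\pi^\e_t(F):=\int F(x,\mu^\e_t)\pi^\e_t(\dif x),\qquad\pi^0_t(F):=\int F(x,\bar\mu_t)\pi^0_t(\dif x).
$$
By the Kallianpur-Striebel formula, these are the filters of \cite{QW}, with $\bar X$ given by \eqref{ave}. Let $\mathbb B$ be the set of $1$-Lipschitz functions $F$ on $\mR^n\times\cP_2(\mR^n)$ with $|F|\leq1$. To avoid choosing versions, we take suprema inside expectations over an arbitrary countable set $\mT\subset[0,T]$. No constant depends on $\mT$.

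\begin{theorem}\label{thm2}
Assume $(\mathbf H_1)$ and $(\mathbf H_2)$.

{\rm(i)} Suppose that $(\mathbf H_3)$ holds and $\sigma_1$ does not depend on $\mu$. There is one constant $C$ such that, for every $\e$ and every observation model with $\bK^\e=\bK^0$,
$$
\Big\|\sup_{t\in\mT}\|\Pi^\e_t-\Pi^0_t\|_\var\Big\|_{p+1}\leq C\sqrt\e,\qquad\sup_{t\leq T}\mE\,\Ent(\Pi^\e_t|\Pi^0_t)\leq C\e.
$$
For \eqref{obs} under $(\mathbf H_h)$, the same bounds hold with $(1+L_h^2)\e$ in place of $\e$ on the right, and with $C$ independent of $h$.

{\rm(ii)} Suppose that $(\mathbf H_4)$ holds. For \eqref{obs} with a Lipschitz, possibly unbounded, $h$,
$$
\sup_{t\leq T}\big\|\,\|\pi^\e_t-\pi^0_t\|_\var\big\|_{p+1}\leq C\sqrt{\e\log(2/\e)}.
$$

{\rm(iii)} With no further condition on $\sigma_1$, for \eqref{obs} with a Lipschitz, possibly unbounded, $h$,
$$
\Big\|\sup_{t\in\mT}\sup_{F\in\mathbb B}|\pi^\e_t(F)-\pi^0_t(F)|\Big\|_{2p+2}\leq C\sqrt\e.
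$$
\end{theorem}

Part (i) covers, for instance, $\dif Y=h(X^\e)\dif t+\delta\,\dif V$ uniformly in the locally bounded Borel map $h$ and in $\delta\geq0$. It also covers exact observation of some coordinates, quantized samples and counting observations.

\subsection{Optimality}
The last theorem shows that none of these rates can be improved. It also shows that neither condition on $\sigma_1$ in Theorem \ref{thm1}(i) can be dropped.

\begin{theorem}\label{thm3}
Let $T=1$ and $h=0$, so that $\pi^\e_1=\mu^\e_1$ and $\pi^0_1=\bar\mu_1$. For each statement below there is a system, satisfying $(\mathbf H_1)$ and $(\mathbf H_2)$ for every $p$, for which it holds for all small $\e$.

{\rm(i)} $\sigma_1=1$, and $\pi^\e_1(F)-\pi^0_1(F)\geq c\sqrt\e$ for a fixed smooth $F\in\mathbb B$.

{\rm(ii)} $\sigma_1=1$, the coefficients are affine, and $\Ent(\sL(X^\e)|\sL(\bar X))=\e/4+O(\e^2)$.

{\rm(iii)} $\sigma_1=0$, and $\|\mu^\e_1-\bar\mu_1\|_\var=2$.

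{\rm(iv)} $(\mathbf H_4)$ holds, $\sL(X^\e)$ and $\sL(\bar X)$ are singular, and $\|\mu^\e_1-\bar\mu_1\|_\var\geq c\sqrt{\e\log(1/\e)}$.
\end{theorem}

\section{Proof of Theorem \ref{thm1}(i)}\label{pf1}

Subsections \ref{s41} and \ref{s42} treat the frozen and the average equation. Subsection \ref{s43} collects facts on changes of measure, and Subsection \ref{s44} contains the main estimate. The flows $\mu^\e,\nu^\e,\bar\mu$ are always those computed under $\mP$; they stay fixed when the measure is changed.

\subsection{Some estimates for the fast and the frozen equation}\label{s41}
Given a continuous adapted $\Theta$-valued process $(\theta_t)$, we call a solution of
$$
\dif\zeta_t=\e^{-1}b_2(\theta_t,\zeta_t)\dif t+\e^{-1/2}\sigma_2(\theta_t,\zeta_t)\dif W_t
$$
a \emph{fast process in the environment} $(\theta_t)$. Let $\zeta,\zeta'$ be fast processes in environments $(\theta_t),(\theta'_t)$, driven by the same Brownian motion. Suppose that the initial values and the environments have bounded moments of the order considered. The It\^o formula, \eqref{dis1}, \eqref{dis2} and the Young inequality give, for almost every $t$,
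\begin{align}
\e\tfrac{\dif}{\dif t}\mE|\zeta_t-\zeta'_t|^2&\leq-\alpha_1\mE|\zeta_t-\zeta'_t|^2+\mE D(\theta_t,\theta'_t),\label{f2}\\
\e\tfrac{\dif}{\dif t}\mE|\zeta_t-\zeta'_t|^r&\leq-\alpha_1\mE|\zeta_t-\zeta'_t|^r+C\mE|\theta_t-\theta'_t|^r,\label{fr}\\
\e\tfrac{\dif}{\dif t}\mE|\zeta_t|^r&\leq-\alpha_1\mE|\zeta_t|^r+C(1+\mE|\theta_t|^r).\label{fm}
\end{align}

\begin{lemma}\label{froz}
The objects $\eta^\theta$, $\nu[\mu]$ and $\bar b_1(x,\mu)$ are well defined, and Lipschitz in their arguments.
\end{lemma}

\begin{proof}
Use \eqref{f2} with $\e=1$ and constant environments. For $\theta=\theta'$ it shows that the semigroup of \eqref{frozen} is a strict contraction of $(\cP_2(\mR^m),\mW_2)$, which gives $\eta^\theta$. For stationary $\zeta,\zeta'$ it gives, as $t\to\infty$,
$$
\mW_2^2(\eta^\theta,\eta^{\theta'})\leq D(\theta,\theta')/\alpha_1.
$$
Put $\mathcal T_\mu\nu:=\int\eta^{(x,\mu,\nu)}\mu(\dif x)$. Integrating against an optimal coupling of $\mu,\mu'$ and using the joint convexity of $\mW_2^2$, we get
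$$
\mW_2^2(\mathcal T_\mu\nu,\mathcal T_{\mu'}\nu')\leq\frac{\alpha_2}{\alpha_1}\mW_2^2(\nu,\nu')+C\mW_2^2(\mu,\mu').
$$
So $\mathcal T_\mu$ has a unique fixed point, which is Lipschitz in $\mu$. The claim on $\bar b_1$ now follows from $(\mathbf H_1)$.
\end{proof}

\begin{lemma}\label{track}
Let $\zeta$ be a fast process with $\zeta_0=z_0$. Suppose that its environment $(\theta_u)$ is measurable for a $\sigma$-field $\sK$ independent of the driving Brownian motion. Fix $t$, and let $\vartheta\in\Theta$ be $\sK$-measurable with
$$
\big\||\vartheta|\big\|_r\leq C,\qquad\big\||\theta_u-\vartheta|\big\|_r\leq C\big(\sqrt{t-u}+\omega_\e(u)\big),\quad u\leq t.
$$
Then $\big\|\mW_2(\sL(\zeta_t|\sK),\eta^\vartheta)\big\|_r\leq C\omega_\e(t)$.
\end{lemma}

\begin{proof}
Given $\sK$, the environment is deterministic. Compare $\zeta$ with a stationary fast process in the constant environment $\vartheta$. By \eqref{f2} and $\|\eta^\vartheta\|\leq C(1+|\vartheta|)$,
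$$
\mW_2^2(\sL(\zeta_t|\sK),\eta^\vartheta)\leq Ce^{-\alpha_1t/\e}(1+|\vartheta|^2)+\frac C\e\int_0^te^{-\alpha_1(t-u)/\e}|\theta_u-\vartheta|^2\dif u.
$$
Now take the norm of $L^{r/2}(\mP)$ and apply the Minkowski inequality.
\end{proof}

\subsection{Some estimates for the average equation}\label{s42}
Put $\bar\nu_t:=\nu[\bar\mu_t]$ and
$$
\bar\theta_t:=(\bar X_t,\bar\mu_t,\bar\nu_t),\qquad\theta^\e_t:=(X^\e_t,\mu^\e_t,\nu^\e_t).
$$
By Lemma \ref{froz}, \eqref{ave} has a unique strong solution, and
\begin{equation}\label{barreg}
\big\||\bar\theta_t|\big\|_r\leq C,\qquad\big\||\bar\theta_t-\bar\theta_s|\big\|_r\leq C\sqrt{|t-s|}.
\end{equation}
Along with Proposition \ref{strong} we prove
\begin{equation}\label{env}
\big\||\theta^\e_t-\bar\theta_t|\big\|_r\leq C\omega_\e(t),\qquad\big\||\theta^\e_t|\big\|_r+\|Z^\e_t\|_r\leq C.
\end{equation}
As in \cite{SWY}, the argument combines a tracking estimate with a martingale decomposition of Gordin type.

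\begin{proof}[Proof of Proposition \ref{strong} and of \eqref{env}]
Let $\bar Z$ be the fast process in the environment $(\bar\theta_t)$, driven by $W$ and started at $z_0$. By \eqref{fm}, $\|\bar Z_t\|_r\leq C$. Set
$$
\sK_s:=\sF_0\vee\sigma(B_u,u\leq T)\vee\sigma(W_u,u\leq s\vee0),\qquad s\leq T.
$$
Lemma \ref{track}, \eqref{barreg}, the identity $\bar\nu_t=\mE\eta^{\bar\theta_t}$ and the convexity of $\mW_2^2$ yield
\begin{equation}\label{tr}
\big\|\mW_2(\sL(\bar Z_t|\sK_0),\eta^{\bar\theta_t})\big\|_r+\mW_2(\sL(\bar Z_t),\bar\nu_t)\leq C\omega_\e(t).
\end{equation}

{\bf Step 1.} We show that $R_t:=\int_0^t\big(b_1(\bar\theta_u,\bar Z_u)-\bar b_1(\bar X_u,\bar\mu_u)\big)\dif u$ satisfies $\|\sup_t|R_t|\|_r\leq C\sqrt\e$.

By \eqref{tr}, we may replace the integrand by $f_u:=b_1(\bar\theta_u,\bar Z_u)-\mE[b_1(\bar\theta_u,\bar Z_u)|\sK_0]$. Given $\sK_0$, the process $\bar Z$ is Markov. So for $0\leq s\leq u$ we have $\mE[b_1(\bar\theta_u,\bar Z_u)|\sK_s]=G(\bar Z_s)$, where $G$ is a $\sK_0$-measurable function. By \eqref{f2}, its Lipschitz constant is at most $Ce^{-c(u-s)/\e}$. Hence
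$$
\|\mE[f_u|\sK_s]\|_r=\|G(\bar Z_s)-\mE[G(\bar Z_s)|\sK_0]\|_r\leq Ce^{-c(u-s)/\e}.
$$
For $1\leq j\leq T/\e$ write $\Xi_j:=\int_{(j-1)\e}^{j\e}f_u\dif u=\sum_{k\geq0}\Xi_{j,k}$, where
$$
\Xi_{j,k}:=\mE[\Xi_j|\sK_{(j-k)\e}]-\mE[\Xi_j|\sK_{(j-k-1)\e}],\qquad\|\Xi_{j,k}\|_r\leq C\e e^{-ck}.
$$
For fixed $k$ these are martingale differences in $j$. The Burkholder inequality gives
$$
\Big\|\max_i\Big|\sum_{j\leq i}\Xi_{j,k}\Big|\Big\|_r\leq C\sqrt{T/\e}\;\e e^{-ck},
$$
and we sum over $k$. An incomplete block contributes at most $\sqrt\e(\int_0^T|f_u|^2\dif u)^{1/2}$, whose $L^r$ norm is at most $C\sqrt\e$.

{\bf Step 2.} We estimate the fast components.

Let $w(t):=\|\sup_{u\leq t}|X^\e_u-\bar X_u|\|_r$, which is finite by $(\mathbf H_1)$, and $y(t):=\mE|U^\e_t-\bar Z_t|^2$. By \eqref{tr}, $\mW_2(\nu^\e_t,\bar\nu_t)\leq\sqrt{y(t)}+C\omega_\e(t)$. Since $\alpha_2<\alpha_1$, \eqref{f2} and the Young inequality give
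$$
\e y'\leq-cy+C(\omega_\e^2+w^2).
$$
As $w$ is nondecreasing, $y\leq C(\omega_\e^2+w^2)$. This bounds the first term below, and then \eqref{fr} bounds the second:
\begin{equation}\label{st2}
\big\||\theta^\e_t-\bar\theta_t|\big\|_r+\|Z^\e_t-\bar Z_t\|_r\leq C(\omega_\e(t)+w(t)).
\end{equation}

{\bf Step 3.} We have
$$
X^\e_t-\bar X_t=R_t+\int_0^t\big(b_1(\theta^\e_u,Z^\e_u)-b_1(\bar\theta_u,\bar Z_u)\big)\dif u+\int_0^t\big(\sigma_1(X^\e_u,\mu^\e_u)-\sigma_1(\bar X_u,\bar\mu_u)\big)\dif B_u.
$$
Step 1, \eqref{st2} and the BDG inequality imply $w(t)^2\leq C\e+C\int_0^tw(u)^2\dif u$. So $w(T)\leq C\sqrt\e$, and \eqref{env} follows from \eqref{st2}.
\end{proof}

\subsection{Some estimates for changes of measure}\label{s43}
For probability measures $P,Q$, put $S:=(P+Q)/2$ and write $\dif P=(1+\Delta)\dif S$, $\dif Q=(1-\Delta)\dif S$. For $a\geq1$ define
$$
\bd_a(P,Q):=\|\Delta\|_{L^a(S)}.
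$$
Up to normalization, $\bd_2$ is the distance of Le Cam \cite{LC}. We use the following properties, in which $\bK,\bK'$ are Markov kernels into a Polish space.

\smallskip
(D1) $\bd_a$ does not increase under measurable maps, and $\bd_a(P\otimes\bK,Q\otimes\bK)=\bd_a(P,Q)$.

(D2) $\bd_a^a(P\otimes\bK,P\otimes\bK')=\int\bd_a^a(\bK_x,\bK'_x)P(\dif x)$.

(D3) $\bd_a^a(P,Q)\leq\frac12\|P-Q\|_\var\leq\bd_a(P,Q)$.

(D4) $\bd_a(P_0,P_k)\leq a\sum_{i=1}^k\bd_a(P_{i-1},P_i)$.

\smallskip\noindent
The first three follow from the definition, the Jensen inequality and $|\Delta|\leq1$. For the last, note that $\frac2a|\Delta|\leq|(1+\Delta)^{1/a}-(1-\Delta)^{1/a}|\leq2|\Delta|$. So, for densities $f_P,f_Q$ with respect to any dominating measure $\lambda$,
\begin{equation}\label{root}
\tfrac2a\,\bd_a(P,Q)\leq\|f_P^{1/a}-f_Q^{1/a}\|_{L^a(\lambda)}\leq2\,\bd_a(P,Q),
\end{equation}
and the middle term is a metric.

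The advantage of $\bd_a$ is that it can be estimated without exponential moments.

\begin{lemma}\label{gir}
Let $\beta$ be a Brownian motion under $P$, and let $v$ be progressive with $\Sigma:=\int_s^t|v_u|^2\dif u<\infty$ a.s. Put
$$
\ell_u:=\int_s^u\langle v_{u'},\dif\beta_{u'}\rangle+\frac12\int_s^u|v_{u'}|^2\dif u',\qquad Q:=e^{-\ell_t}P.
$$

{\rm(i)} Suppose that $v_u=v(u,\Xi_u)$ with $v$ locally bounded, where
$$
\dif\Xi_u=b(u,\Xi_u)\dif u+\sigma(u,\Xi_u)(\dif\beta_u+v_u\dif u),\qquad\Xi_s\in L^2(P),
$$
and $b,\sigma$ have linear growth. Then $Q$ is a probability measure.

{\rm(ii)} If $Q$ is a probability measure, then $\bd_a(P,Q)\leq C_a\|\Sigma^{1/2}\|_{L^a(P)}$. If also $\mE^P\Sigma<\infty$, then $\Ent(P|Q)=\frac12\mE^P\Sigma$.
\end{lemma}

\begin{proof}
(i) Let $\tau_N:=\inf\{u\geq s:|\Xi_u|\geq N\}$. Under the probability measure $Q_N:=e^{-\ell_{t\wedge\tau_N}}P$, the process $\Xi$ solves, up to $\tau_N$, an SDE with coefficients $b,\sigma$. Hence $Q_N(\tau_N\leq t)=O(N^{-2})$, and $Q(\Omega)\geq Q_N(\tau_N>t)\to1$.

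(ii) We have $\Delta=\tanh(\ell_t/2)$. Let $\tau:=\inf\{u:|\ell_u|\geq1\}$. By optional stopping,
$$
Q(\tau\leq t)=\mE^P[e^{-\ell_\tau};\tau\leq t]\leq eP(\tau\leq t).
$$
On $\{\tau>t\}$ we have $\dif S/\dif P\leq e$ and $|\Delta|\leq|\ell_t|$. Therefore $\bd_a^a(P,Q)\leq e\,\mE^P(1\wedge\sup_u|\ell_u|)^a$. Since
$$
1\wedge\sup_u|\ell_u|\leq\sup_u\Big|\int_s^u\langle v,\dif\beta\rangle\Big|+\Sigma^{1/2},
$$
the BDG inequality gives the first claim. The second is the identity $\Ent(P|Q)=\mE^P\ell_t$.
\end{proof}

\begin{lemma}\label{bayes}
{\rm(i)} Let $P,Q$ be equivalent on a $\sigma$-field $\sH$, and let $\psi\in L^{2a}(S)$ satisfy $\mE^Q[\psi|\sH]=0$. Then
$$
\|\mE^P[\psi|\sH]\|_{L^a(P)}\leq C_a\,\bd_{2a}(P,Q)\big(\|\psi\|_{L^{2a}(P)}+\|\psi\|_{L^{2a}(Q)}\big).
$$

{\rm(ii)} Let $P,Q$ be equivalent on each member of a filtration $(\sH_t)_{t\in\mT}$. For $a>1$ and any random element $\Xi$ of a Polish space,
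$$
\Big\|\sup_{t\in\mT}\|\sL^P(\Xi|\sH_t)-\sL^Q(\Xi|\sH_t)\|_\var\Big\|_{L^a(P)}\leq C_a\,\bd_a(P,Q).
$$
\end{lemma}

\begin{proof}
Put $\bar\Delta:=\mE^S[\Delta|\sH]$. The Bayes formula says that
$$
(1+\bar\Delta)\mE^P[\psi|\sH]=\mE^S[\psi(1+\Delta)|\sH],\qquad(1-\bar\Delta)\mE^Q[\psi|\sH]=\mE^S[\psi(1-\Delta)|\sH].
$$
Subtracting,
$$
\mE^P[\psi|\sH]-\mE^Q[\psi|\sH]=2\mE^S[\psi\Delta|\sH]-\bar\Delta\big(\mE^P[\psi|\sH]+\mE^Q[\psi|\sH]\big).
$$
Part (i) follows from the H\"older inequality and $P\leq2S$. If $|\psi|\leq1$, the right side is at most $4\mE^S[|\Delta|\,|\sH]$ in absolute value. Countably many functions of $\Xi$ determine the variation norm, so the same bound holds for that norm. The Doob inequality under $S$ gives (ii).
\end{proof}

\subsection{The conditional mean of the drift error}\label{s44}
In this subsection $(\mathbf H_3)$ holds, and $\sigma_1$ may depend on $\mu$. Let $\tilde X$ solve
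\begin{equation}\label{tilde}
\dif\tilde X_t=\bar b_1(\tilde X_t,\bar\mu_t)\dif t+\sigma_1(\tilde X_t,\mu^\e_t)\dif B_t,\qquad\tilde X_0=\varrho,
\end{equation}
and define
$$
g(t,x,z):=\sigma_1(x,\mu^\e_t)^+\big(b_1(x,\mu^\e_t,z,\nu^\e_t)-\bar b_1(x,\bar\mu_t)\big).
$$
The vector in brackets is an average of vectors of the form in $(\mathbf H_3)$, so it equals $\sigma_1(x,\mu^\e_t)g(t,x,z)$. The function $g$ is $L_0$-Lipschitz in $z$. By $(\mathbf H_3)$, an optimal coupling and \eqref{env},
\begin{equation}\label{gmean}
\Big|\int g(t,x,z)\lambda(\dif z)\Big|\leq L_0\mW_2\big(\lambda,\eta^{(x,\bar\mu_t,\bar\nu_t)}\big)+C\omega_\e(t),\qquad\lambda\in\cP_2(\mR^m).
\end{equation}
In particular, $|g(t,x,z)|\leq C(1+|x|+|z|)$. Put
$$
\gamma_t:=g(t,X^\e_t,Z^\e_t),\quad\tilde B_t:=B_t+\int_0^t\gamma_u\dif u,\quad M_t:=\exp\Big\{-\int_0^t\langle\gamma_u,\dif B_u\rangle-\frac12\int_0^t|\gamma_u|^2\dif u\Big\}.
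$$
Then $\|\gamma_t\|_r\leq C$, and
\begin{equation}\label{exact}
\dif X^\e_t=\bar b_1(X^\e_t,\bar\mu_t)\dif t+\sigma_1(X^\e_t,\mu^\e_t)\dif\tilde B_t.
\end{equation}
Lemma \ref{gir}(i), applied to $(X^\e,Z^\e)$, shows that $M$ is a martingale. Under $\mQ:=M_T\mP$ the process $\tilde B$ is an $(\sF_t)$-Brownian motion, and $\mQ=\mP$ on $\sF_0$. Let $(\sG_t)$ be the augmented filtration generated by $\varrho$ and $\tilde B$. By strong uniqueness for \eqref{exact},
\begin{equation}\label{lawQ}
X^\e\text{ is }(\sG_t)\text{-adapted},\qquad\sL^\mQ(X^\e)=\sL^\mP(\tilde X).
\end{equation}
On $\sF_T$, the measures $\mP$ and $\mQ$ are in general not close. The next estimate shows that they are close on $\sG_T$.

\begin{proposition}\label{key}
Under $(\mathbf H_1)$--$(\mathbf H_3)$, $\big\|\mE[\gamma_t|\sG_t]\big\|_q\leq C\omega_\e(t)$ for $0<t\leq T$.
\end{proposition}

\begin{proof}
{\bf Step 1.} We decompose $\gamma_t$.

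Enlarge the space and the filtration by an $m$-dimensional Brownian motion $\check W$ independent of $\sF_T$; the symbol $\sF_u$ keeps its original meaning. Let $N:=\lceil t/\e\rceil$ and $s_k:=(t-k\e)\vee0$ for $0\leq k\leq N$. Let $\zeta^k$ and $\check\zeta^k$ be the fast processes on $[s_k,t]$ in the environment $(\theta^\e_u)$, started from $z_0$ at time $s_k$, and driven by $W$ and $\check W$ respectively. Then $\zeta^N=Z^\e$ and $\zeta^0_t=\check\zeta^0_t=z_0$. With $\varphi(z):=g(t,X^\e_t,z)$, we obtain
\begin{equation}\label{tele}
\gamma_t=\varphi(\check\zeta^N_t)+\sum_{k=1}^N\psi_k,\qquad\psi_k:=\big[\varphi(\zeta^k_t)-\varphi(\zeta^{k-1}_t)\big]-\big[\varphi(\check\zeta^k_t)-\varphi(\check\zeta^{k-1}_t)\big].
\end{equation}

{\bf Step 2.} We estimate the first term.

Take $\vartheta:=(X^\e_t,\bar\mu_t,\bar\nu_t)$. Then
$$
|\theta^\e_u-\vartheta|\leq|\theta^\e_u-\bar\theta_u|+|\bar\theta_u-\bar\theta_t|+|\bar X_t-X^\e_t|.
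$$
By \eqref{env}, \eqref{barreg} and Proposition \ref{strong}, Lemma \ref{track} applies to $\check\zeta^N$ with $\sK=\sF_T$. Together with \eqref{gmean} it gives $\|\mE[\varphi(\check\zeta^N_t)|\sF_T]\|_r\leq C\omega_\e(t)$. The same bound then holds for the conditional mean given $\sG_t$.

{\bf Step 3.} We estimate $\mE[\psi_k|\sG_t]$ by changing the measure on $[s_k,t]$ only.

Set $\mQ_k:=(M_t/M_{s_k})\mP$. By Lemma \ref{gir}(ii) and the Minkowski inequality,
\begin{equation}\label{k1}
\bd_r(\mP,\mQ_k)\leq C\Big(\int_{s_k}^t\|\gamma_u\|_r^2\dif u\Big)^{1/2}\leq C\sqrt{k\e}.
\end{equation}

Under $\mQ_k$, the increments of $(\tilde B,W,\check W)$ on $[s_k,t]$ form a standard Brownian motion independent of $\sF_{s_k}$. By \eqref{exact} and strong uniqueness, $(X^\e_t,\zeta^k_t,\zeta^{k-1}_t)$ is a measurable function of $X^\e_{s_k}$ and the increments of $(\tilde B,W)$. The triple $(X^\e_t,\check\zeta^k_t,\check\zeta^{k-1}_t)$ is the same function with $\check W$ in place of $W$. Up to null sets, $\sG_t$ is contained in the $\sigma$-field generated by $\sF_{s_k}$ and the increments of $\tilde B$. So the two brackets in $\psi_k$ have the same conditional law given $\sG_t$, and
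\begin{equation}\label{k2}
\mE^{\mQ_k}[\psi_k|\sG_t]=0.
\end{equation}

Next, $\mQ_k=\mP$ on $\sF_{s_k}$. Hence \eqref{exact} and \eqref{env} give $\sup_{s_k\leq u\leq t}\mE^{\mQ_k}|\theta^\e_u|^r\leq C$, uniformly in $k$. The processes $W,\check W$ are Brownian motions under both $\mP$ and $\mQ_k$. Under either measure, \eqref{fm} bounds the $r$-th moment of $\zeta^k_{s_{k-1}}-z_0$. Then \eqref{fr}, with equal environments on the interval $[s_{k-1},t]$ of length $(k-1)\e$, bounds the $L^r$ norm of $\zeta^k_t-\zeta^{k-1}_t$ by $Ce^{-ck}$. The same holds for $\check\zeta$. Since $\varphi$ is $L_0$-Lipschitz,
\begin{equation}\label{k3}
\|\psi_k\|_{L^r(\mP)}+\|\psi_k\|_{L^r(\mQ_k)}\leq Ce^{-ck}.
\end{equation}

As $r=2q$, Lemma \ref{bayes}(i) and \eqref{k1}--\eqref{k3} yield
$$
\big\|\mE[\psi_k|\sG_t]\big\|_q\leq C\sqrt{k\e}\,e^{-ck}.
$$
The sum over $k$ is at most $C\sqrt\e$. With \eqref{tele} and Step 2, this proves the proposition.
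\end{proof}

\begin{proposition}\label{path}
Under $(\mathbf H_1)$--$(\mathbf H_3)$, the laws $\sL(X^\e)$ and $\sL(\tilde X)$ are equivalent, and
$$
\Ent\big(\sL(X^\e)|\sL(\tilde X)\big)\leq C\e,\qquad\bd_q\big(\sL(X^\e),\sL(\tilde X)\big)\leq C\sqrt\e.
$$
\end{proposition}

\begin{proof}
We use the classical innovation argument (cf. \cite[Chapter 7]{LS}). Let $\hat\gamma$ be a $(\sG_t)$-progressive version of $\mE[\gamma_t|\sG_t]$. Then $I:=\tilde B-\int_0^\cdot\hat\gamma_u\dif u$ is a continuous $(\mP,\sG_t)$-martingale, and a Brownian motion by L\'evy's theorem.

Under $\mQ$, the filtration $(\sG_t)$ is generated by a Brownian motion and an independent initial variable. So the strictly positive martingale $\frac{\dif\mP}{\dif\mQ}|_{\sG_t}$, which starts at $1$, is the stochastic exponential of some $\int\langle v,\dif\tilde B\rangle$. By the Girsanov theorem, $\tilde B-\int v\,\dif u$ is a $(\mP,\sG_t)$-Brownian motion too. Hence $v=\hat\gamma$, and
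\begin{equation}\label{dens}
\frac{\dif\mQ}{\dif\mP}\Big|_{\sG_T}=\exp\Big\{-\int_0^T\langle\hat\gamma_t,\dif I_t\rangle-\frac12\int_0^T|\hat\gamma_t|^2\dif t\Big\}.
\end{equation}
Since $q\geq2$, Proposition \ref{key} gives
$$
\Big\|\Big(\int_0^T|\hat\gamma_t|^2\dif t\Big)^{1/2}\Big\|_q^2\leq\int_0^T\|\hat\gamma_t\|_q^2\dif t\leq C\e.
$$
Lemma \ref{gir}(ii) now gives both bounds for $\mP$ and $\mQ$ restricted to $\sG_T$. By \eqref{lawQ}, they pass to the laws of the paths.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}(i)]
If $\sigma_1$ does not depend on $\mu$, then $\tilde X=\bar X$. Apply Proposition \ref{path} and (D3).
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{pf2}

\subsection{Proof of (i)}
If $\bK^\e=\bK^0$, then $\dif P^\e/\dif P^0=\dif\sL(X^\e)/\dif\sL(\bar X)$. By Proposition \ref{path}, $P^\e$ and $P^0$ are equivalent, and
\begin{equation}\label{joint}
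\bd_q(P^\e,P^0)\leq C\sqrt\e,\qquad\Ent(P^\e|P^0)\leq C\e,
\end{equation}
with $C$ independent of the kernel. Lemma \ref{bayes}(ii) gives the first bound. The chain rule for relative entropy gives $\mE\,\Ent(\Pi^\e_t|\Pi^0_t)\leq\Ent(P^\e|P^0)$, and so the second.

For \eqref{obs}, the measures $\bK^\e_x$ and $\bK^0_x$ differ by the deterministic drift $h(x_s,\mu^\e_s)-h(x_s,\bar\mu_s)$. By Proposition \ref{strong}, it is bounded by $CL_h\sqrt\e$. So these measures are equivalent, and Lemma \ref{gir}(ii) gives, uniformly in $x$,
$$
\bd_q(\bK^\e_x,\bK^0_x)\leq CL_h\sqrt\e,\qquad\Ent(\bK^\e_x|\bK^0_x)\leq CL_h^2\e.
$$
By (D1), (D2), (D4) and the chain rule, \eqref{joint} holds with $(1+L_h^2)\e$ in place of $\e$ on the right. We conclude as before.\qed

\subsection{Proof of (ii)}
Fix $0<t\leq T$, and let
$$
\tilde Y:=V+\int_0^\cdot h(\tilde X_u,\mu^\e_u)\dif u,\qquad\bar Y:=V+\int_0^\cdot h(\bar X_u,\bar\mu_u)\dif u.
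$$
Denote by $J^\e,\tilde J,\bar J$ the laws of $(X^\e_t,Y^\e_{[0,t]})$, $(\tilde X_t,\tilde Y_{[0,t]})$ and $(\bar X_t,\bar Y_{[0,t]})$. By Lemma \ref{bayes}(ii) it suffices to bound $\bd_q(J^\e,\bar J)$. Proposition \ref{path} and (D1) give $\bd_q(J^\e,\tilde J)\leq C\sqrt\e$. By (D4), it remains to prove
\begin{equation}\label{goal}
\bd_q(\tilde J,\bar J)\leq C\sqrt{\e\log(2/\e)}.
\end{equation}

Set
$$
\tau:=t\e^{2q},\qquad s:=t-\tau,\qquad\tilde\sigma(u,x):=\sigma_1(x,\mu^\e_u),\qquad\bar\sigma(u,x):=\sigma_1(x,\bar\mu_u),
$$
and $\tilde A:=\tilde\sigma\tilde\sigma^*$, $\bar A:=\bar\sigma\bar\sigma^*$. Proposition \ref{strong} gives $\|\tilde\sigma-\bar\sigma\|\leq C\sqrt\e$. By \eqref{sys} and \eqref{env}, $\mW_2(\mu^\e_u,\mu^\e_{u'})\leq C|u-u'|^{1/2}$. Thus $\tilde A$ and $\bar A$ are bounded, uniformly elliptic, Lipschitz in $x$ and $\frac12$-H\"older in $u$, uniformly in $\e$.

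On $[0,s]$ we use a coupling by change of measure of the type introduced by Wang \cite{W1}. On $[s,t]$ we use a Gaussian approximation. For a related splitting of the time interval, see Ren and Wang \cite{RW}.

{\bf Step 1.} We treat the interval $[0,s]$.

Let $X'_0=\varrho$ and
$$
\dif X'_u=\bar b_1(X'_u,\bar\mu_u)\dif u+\bar\sigma(u,X'_u)\dif B_u+\Gamma_u\dif u,\qquad\Gamma_u:=\frac{\tilde X_u-X'_u}{t-u}.
$$
Then
$$
(t-u)\dif\Gamma_u=\big(\bar b_1(\tilde X_u,\bar\mu_u)-\bar b_1(X'_u,\bar\mu_u)\big)\dif u+\big(\tilde\sigma(u,\tilde X_u)-\bar\sigma(u,X'_u)\big)\dif B_u.
$$
The BDG and Minkowski inequalities give
$$
\|\Gamma_u\|_q^2\leq C\int_0^u\|\Gamma_{u'}\|_q^2\dif u'+C\e\int_0^u\frac{\dif u'}{(t-u')^2}.
$$
By the Gronwall inequality,
\begin{equation}\label{Gam}
\|\Gamma_u\|_q^2\leq\frac{C\e}{t-u}\quad(u\leq s),\qquad\text{and so}\qquad\|\tilde X_s-X'_s\|_q\leq C\sqrt{\e\tau}.
\end{equation}
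On $[0,s]$, the pair $(X',\tilde Y)$ solves the equations of $(\bar X,\bar Y)$ with $(B,V)$ replaced by $(B,V)+\int v\,\dif u$, where
$$
v_u:=\big(\bar\sigma(u,X'_u)^{-1}\Gamma_u,\ h(\tilde X_u,\mu^\e_u)-h(X'_u,\bar\mu_u)\big).
$$
By $(\mathbf H_4)$ and $t-u\geq\tau$, Lemma \ref{gir}(i) applies with $\Xi=(\tilde X,X')$. By \eqref{Gam},
$$
\int_0^s\|v_u\|_q^2\dif u\leq C\e\big(1+\log(t/\tau)\big)\leq C\e\log(2/\e).
$$
Hence Lemma \ref{gir}(ii) and (D1) yield
\begin{equation}\label{c1}
\bd_q\big(\sL(X'_s,\tilde Y_{[0,s]}),\sL(\bar X_s,\bar Y_{[0,s]})\big)\leq C\sqrt{\e\log(2/\e)}.
\end{equation}

{\bf Step 2.} We treat the interval $[s,t]$.

Let $\tilde K_x$ be the law of $(\tilde X_t,(\tilde Y_u-\tilde Y_s)_{s\leq u\leq t})$ when \eqref{tilde} is started from $x$ at time $s$. Let $\tilde G_x$ be the product of the Gaussian law $N(x,\tau\tilde A(s,x))$ and the Wiener measure. Define $\bar K_x,\bar G_x$ in the same way from $\bar X,\bar Y,\bar A$. We claim that
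\begin{equation}\label{c2}
\|\tilde K_x-\tilde G_x\|_\var+\|\bar K_x-\bar G_x\|_\var\leq C\tau^{1/4}(1+|x|)\leq C\e^{q/2}(1+|x|).
\end{equation}
By Lemma \ref{gir} and (D3), removing the drifts $\bar b_1$ and $h$ on $[s,t]$ costs at most $C\sqrt\tau(1+|x|)$. What remains is a driftless diffusion with matrix $A\in\{\tilde A,\bar A\}$, and an independent Brownian motion.

We recall the classical parametrix estimate (\cite[Chapter 1]{F1} and \cite[Chapter 6]{F2}), used with the H\"older exponent $1/2$. Let $\mathfrak n_\Lambda$ be the density of $N(0,\Lambda)$. If $A$ is bounded, uniformly elliptic, Lipschitz in space and $\frac12$-H\"older in time, then the driftless diffusion has a transition density $\mathfrak p$, and
$$
|\mathfrak p(s,x;t,y)-\mathfrak n_{\tau A(t,y)}(y-x)|\leq C\tau^{1/4-n/2}e^{-c|x-y|^2/\tau}.
$$
The constants depend only on $n$, $T$ and these bounds for $A$. Differentiation with respect to the covariance also gives
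$$
|\mathfrak n_{\tau A(t,y)}(y-x)-\mathfrak n_{\tau A(s,x)}(y-x)|\leq C(|x-y|+\sqrt\tau)\tau^{-n/2}e^{-c|x-y|^2/\tau}.
$$
Integrating both estimates in $y$ proves \eqref{c2}.

To compare the two Gaussian kernels, interpolate their means and covariances linearly, and call the resulting densities $f_\lambda$, $0\leq\lambda\leq1$. By uniform ellipticity,
$$
q\|\partial_\lambda f_\lambda^{1/q}\|_{L^q(\dif y)}=\|\partial_\lambda\log f_\lambda\|_{L^q(f_\lambda\dif y)}\leq C\Big(\frac{|x-x'|}{\sqrt\tau}+\|\tilde A(s,x)-\bar A(s,x')\|\Big).
$$
So \eqref{root} gives
\begin{equation}\label{c3}
\bd_q(\tilde G_x,\bar G_{x'})\leq C\big(|x-x'|/\sqrt\tau+\sqrt\e\big).
\end{equation}

{\bf Step 3.} We join the two intervals.

Take a random state $\Xi$, a random observation path $\Upsilon$ on $[0,s]$, and one of the above kernels $K$. Draw the final state and the remaining observation increments from $K_\Xi$. Write $[\Xi,\Upsilon;K]$ for the resulting law of the final state and the observation path on $[0,t]$. By the Markov property, the chain
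$$
[\tilde X_s,\tilde Y;\tilde K],\quad[\tilde X_s,\tilde Y;\tilde G],\quad[X'_s,\tilde Y;\bar G],\quad[\bar X_s,\bar Y;\bar G],\quad[\bar X_s,\bar Y;\bar K]
$$
starts at $\tilde J$ and ends at $\bar J$. We measure its four links in $\bd_q$.

The first and the fourth are at most $C\sqrt\e$, by (D1)--(D3), \eqref{c2} and $\mE|\tilde X_s|+\mE|\bar X_s|\leq C$. The second is at most $C\sqrt\e$, by \eqref{c3}, \eqref{Gam}, (D1), and (D2) with $P=\mP$. The third is at most $C\sqrt{\e\log(2/\e)}$, by (D1) and \eqref{c1}. Now (D4) gives \eqref{goal}.

The choice $h=0$ proves Theorem \ref{thm1}(ii).\qed

\subsection{Proof of (iii)}
Put $v_u:=h(X^\e_u,\mu^\e_u)-h(\bar X_u,\bar\mu_u)$ and
$$
\mQ':=\exp\Big\{-\int_0^T\langle v_u,\dif V_u\rangle-\frac12\int_0^T|v_u|^2\dif u\Big\}\mP.
$$
Since $V$ is independent of $\sF_T$, conditioning on $\sF_T$ shows that $\mQ'$ is a probability measure which agrees with $\mP$ on $\sF_T$. Under $\mQ'$, the process $V+\int v\,\dif u$ is a Brownian motion independent of $\sF_T$. Thus $\pi^0_t=\sL^{\mQ'}(\bar X_t|\sH_t)$, where $\sH_t:=\sigma(Y^\e_u,u\leq t)$. For $F\in\mathbb B$ it follows that
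$$
|\pi^\e_t(F)-\pi^0_t(F)|\leq\mE\Big[\sup_{u\leq T}|X^\e_u-\bar X_u|\,\Big|\,\sH_t\Big]+\mW_2(\mu^\e_t,\bar\mu_t)+\|\sL^\mP(\bar X|\sH_t)-\sL^{\mQ'}(\bar X|\sH_t)\|_\var.
$$
Proposition \ref{strong} and the Doob inequality control the first two terms. Proposition \ref{strong} and Lemma \ref{gir}(ii) give $\bd_r(\mP,\mQ')\leq C\sqrt\e$, so Lemma \ref{bayes}(ii) controls the third.\qed

\section{Proof of Theorem \ref{thm3}}\label{pf3}

In all the examples $m=1$, $\xi=z_0=0$, and $(\mathbf H_2)$ holds with $\beta_1=2$, $\beta_2=0$.

\subsection{Proof of (i)}
Take $n=1$, $\varrho=0$ and
$$
b_1=|x-z|,\qquad\sigma_1=1,\qquad b_2=x-z,\qquad\sigma_2=0.
$$
Then $\eta^\theta=\delta_x$ and $\bar X=B$. The difference $H:=X^\e-Z^\e$ satisfies
$$
H_t=G_t+\int_0^te^{-(t-u)/\e}|H_u|\dif u,\qquad G_t:=\int_0^te^{-(t-u)/\e}\dif B_u.
$$
For $\e\leq1/2$ this gives $\|H_t\|_2\leq C\sqrt\e$, and then $\|H_t-G_t\|_2\leq C\e^{3/2}$. Since $\mE|G_t|=\sqrt{\e(1-e^{-2t/\e})/\pi}$, we get, uniformly in $t\leq1$,
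\begin{equation}\label{kappa}
\kappa_\e(t):=\mE X^\e_t=\int_0^t\mE|H_u|\dif u=t\sqrt{\e/\pi}+O(\e^{3/2}).
\end{equation}
Thus $R:=X^\e_1-B_1$ is nonnegative, $\mE R\geq c\sqrt\e$ and $\|R\|_2\leq C\sqrt\e$. Let $F(x):=\frac2\pi\arctan x$. By the Cauchy-Schwarz inequality,
$$
c\e\leq(\mE R)^2\leq\mE[F'(B_1)R]\;\mE[R/F'(B_1)]\leq C\sqrt\e\,\mE[F'(B_1)R].
$$
Hence $\mE F(X^\e_1)-\mE F(B_1)\geq\mE[F'(B_1)R]-C\mE R^2\geq c\sqrt\e$ for small $\e$.\qed

\subsection{Proof of (ii) and (iii)}
Take $n=1$, $\varrho=0$, $b_1=z$, $b_2=-z$ and $\sigma_2=\sqrt2$, so that $\bar b_1=0$. If $\sigma_1=0$, then $\bar X=0$, while $X^\e_1$ is a nondegenerate Gaussian variable. This is (iii).

If $\sigma_1=1$, then $\gamma=Z^\e$ and $X^\e=\tilde B$. By \eqref{dens}, the relative entropy equals $\frac12\int_0^1\mE\hat\gamma_t^2\dif t$. The Kalman-Bucy equations for $\hat\gamma$ and the conditional variance $\Lambda$ are
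$$
\dif\hat\gamma_t=-\e^{-1}\hat\gamma_t\dif t+\Lambda_t\dif I_t,\qquad\Lambda_t'=\tfrac2\e(1-\Lambda_t)-\Lambda_t^2,\qquad\hat\gamma_0=\Lambda_0=0.
$$
They imply $0\leq\Lambda_t\leq1$ and $1-\Lambda_t\leq e^{-2t/\e}+\e/2$. Therefore
$$
\frac12\int_0^1\mE\hat\gamma_t^2\dif t=\frac\e4\int_0^1\Lambda_u^2\big(1-e^{-2(1-u)/\e}\big)\dif u=\frac\e4+O(\e^2),
$$
which is (ii).\qed

\subsection{Proof of (iv)}
We let the small mean \eqref{kappa} perturb the diffusion coefficient on about $\log(1/\e)$ spatial scales.

{\bf Step 1.} We construct the system.

Let $\chi:\mR\to[0,1]$ be a nonzero Lipschitz function supported in $[1,2]$, and set
$$
\Psi(\kappa,s,y):=\sum_{j\geq1}\big(|\kappa|\wedge16^{-j}\big)\,\chi\big(16^j(1-s)\big)\cos(4^jy).
$$
The terms have disjoint supports in $s$, contained in $[7/8,1]$, and their Lipschitz constants are bounded uniformly in $j$. So $\Psi$ is Lipschitz, and
\begin{equation}\label{Psi}
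|\Psi|\leq|\kappa|\wedge\tfrac1{16},\qquad|\partial_y\Psi|\leq\sqrt{|\kappa|}.
\end{equation}
Take $n=3$, write $x=(x_1,x_2,x_3)$ and $\mathfrak m_i(\mu):=\int x_i\,\mu(\dif x)$, and define
\begin{gather*}
b_1=(|x_1-z|,1,0),\qquad\sigma_1=\mathrm{diag}\big(1,\,1,\,1+\Psi(\mathfrak m_1(\mu),\mathfrak m_2(\mu),x_3)\big),\\
b_2=x_1-z,\qquad\sigma_2=0.
\end{gather*}
Let $\varrho=(0,0,\varrho_3)$ with $\varrho_3$ uniform on $[0,2\pi]$. Then $(\mathbf H_1)$, $(\mathbf H_2)$ and $(\mathbf H_4)$ hold.

Denote the third coordinates of $X^\e$ and $\bar X$ by $\Xi$ and $\bar\Xi$. Since $\bar b_1=(0,1,0)$, we have $\mathfrak m_1(\bar\mu_s)=0$. So $\bar\Xi_s=\varrho_3+B^3_s$, which is uniform modulo $2\pi$. In the original system $\mathfrak m_1(\mu^\e_s)=\kappa_\e(s)$ and $\mathfrak m_2(\mu^\e_s)=s$. Hence
$$
\dif\Xi_s=(1+\psi(s,\Xi_s))\dif B^3_s,\qquad\psi(s,y):=\Psi(\kappa_\e(s),s,y),
$$
and $\|\Xi_s-\bar\Xi_s\|_2\leq C\sqrt\e$ by \eqref{kappa} and \eqref{Psi}.

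By the occupation times formula, $\Xi$ spends no time in the zero set of $\cos(4y)$. So almost surely $\psi(s,\Xi_s)\neq0$ on a set of times of positive measure. The quadratic variation of $\Xi$ is then not the identity function, whereas that of $\bar\Xi$ is. The path laws are therefore singular.

{\bf Step 2.} We choose a test function.

Let $N$ be the largest integer with $4^N\leq\e^{-1/8}$, so that $N\geq c\log(1/\e)$ for small $\e$. Consider the complex Riesz product (cf. \cite[Chapter V]{Zy})
$$
f(y):=\mathrm{Im}\prod_{j=1}^N\Big(1+\frac{i}{\sqrt N}\cos(4^jy)\Big).
$$
This is a trigonometric polynomial of degree less than $2\cdot4^N$, and $|f|\leq(1+1/N)^{N/2}\leq\sqrt e$. The integers $\sum_j\epsilon_j4^j$ with $\epsilon_j\in\{-1,0,1\}$ are distinct. Consequently
\begin{equation}\label{four}
\frac1{2\pi}\int_0^{2\pi}f(y)\cos(4^jy)\dif y=\begin{cases}1/(2\sqrt N),&1\leq j\leq N,\\0,&j>N.\end{cases}
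\end{equation}

{\bf Step 3.} We compute the error for $f$.

Let $\phi(s,y):=\mE f(y+B^3_{1-s})$. By the Bernstein inequality for trigonometric polynomials, $|\partial_y^2\phi|\leq C\e^{-1/4}$ and $|\partial_y^3\phi|\leq C\e^{-3/8}$. The It\^o formula gives
$$
\mE f(\Xi_1)-\mE f(\bar\Xi_1)=\mE\int_0^1\Big[\big(\psi+\tfrac12\psi^2\big)\partial_y^2\phi\Big](s,\Xi_s)\dif s.
$$
By \eqref{Psi}, $|\psi|\leq C\e^{1/2}$ and $|\partial_y\psi|\leq C\e^{1/4}$. So the term with $\psi^2$ is $O(\e^{3/4})$, and $\psi\,\partial_y^2\phi$ is Lipschitz in $y$ uniformly in $\e$. We may thus replace $\Xi_s$ by $\bar\Xi_s$ at the cost $O(\sqrt\e)$.

For small $\e$ and $j\leq N$ we have $0\leq\kappa_\e(s)\leq\e^{1/4}\leq16^{-j}$. Since $\bar\Xi_s$ is uniform modulo $2\pi$, \eqref{four} yields
$$
\mE f(\Xi_1)-\mE f(\bar\Xi_1)=-\frac1{2\sqrt N}\sum_{j=1}^N\int_0^1\kappa_\e(s)\,\chi\big(16^j(1-s)\big)\,16^je^{-16^j(1-s)/2}\dif s+O(\sqrt\e).
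$$
By \eqref{kappa}, $\kappa_\e\geq c\sqrt\e$ on $[7/8,1]$. So each of the $N$ integrals is at least $c\sqrt\e\int\chi(u)e^{-u/2}\dif u$. It follows that
$$
\sqrt e\,\|\mu^\e_1-\bar\mu_1\|_\var\geq c\sqrt{\e N}-C\sqrt\e\geq c\sqrt{\e\log(1/\e)}
$$
for all small $\e$.\qed

\end{document}
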